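# A Sum Rule for the Entrainment of Oscillator Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entrainment controls are usually designed by averaging, which treats one resonance at a time in the limit of weak forcing. We prove a law that constrains all resonances together. Consider phase oscillators $\dot\psi=\omega+Z(\psi)u$ with a common $C^1$ phase response curve, driven by a stationary ergodic input of finite mean square $P$. The input may be periodic, quasiperiodic, or random, and of any strength. The Lyapunov exponents of the phase-locked states define an arithmetic and a harmonic entrainment rate. We show that the integrals of both rates over all real $\omega$ lie between $\pi\operatorname{Var}(Z)P$ and $\pi\langle Z'^2\rangle P$, and that both constants are optimal for every $Z$. For periodic inputs, the widths of the $N$:$M$ Arnold tongues, measured in $\omega$, satisfy $\sum N^2(\text{width})^2\le\pi^2\langle Z'^2\rangle P$. We also prove frequency-localized versions for smooth families of exponentially stable limit cycles in any dimension. These hold for stationary ergodic inputs of small amplitude $\varepsilon$, with an error $O(P\varepsilon\log(1/\varepsilon))$ that is uniform over all such inputs.

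## 1. Introduction

A single signal is often used to impose a rhythm on many oscillators whose natural frequencies differ. Examples arise in neural stimulation, circadian regulation, and injection-locked electronics [1]. The designer wants to lock a wide range of frequencies, to lock them quickly, and to spend little energy. It is therefore important to know how much entrainment a given energy can produce.

Phase reduction and averaging answer this question for one resonance of a weak periodic input. They yield waveforms of maximal locking range [2] and maximal convergence rate [3]. Zlotnik and Li [4] solved both problems for subharmonic entrainment, where the oscillator completes $M$ cycles during $N$ cycles of the input. They also studied ensemble Arnold tongues, for which the input frequency is fixed and the natural frequency varies. Later work has treated other input norms [5], global convergence [6], and stronger inputs through phase-amplitude reduction [7]. Synchronization by weak common noise has a separate perturbation theory [8, 9].

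These methods give no bound that holds for all inputs. Averaging is not uniform in the ratio or the forcing period, and it breaks down when resonances overlap. The effect of the errors of averaging and phase reduction was left open in [4].

Exact results are known when the phase response curve (PRC) is sinusoidal. The phase model is then the angular equation of a linear Dirac system, and the tongues are its spectral gaps. A trace identity relates the integrated Lyapunov exponent to the energy, and the gap lengths obey $\ell^2$ estimates [10, 11]. Related formulas hold for other linear systems [12, 13]. For nonlinear dynamics, the closest result we know is that of Buff and Goncharuk [14, Lemma 10]. They bound Arnold's complex rotation number of an analytic hyperbolic circle diffeomorphism by a harmonic sum of logarithms of multipliers. Our rate $B$ and Proposition 1(ii) are the counterparts of their sum and their inequality.

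In this paper we show that the trace identity survives, as a sharp two-sided inequality, for every $C^1$ PRC and every stationary ergodic input of finite energy. The rates $A$ and $B$ defined in Section 2 satisfy
$$
\pi\operatorname{Var}(Z)\,P\;\le\;\int_{\mathbb R}B\,d\omega\;\le\;\int_{\mathbb R}A\,d\omega\;\le\;\pi\langle Z'^2\rangle\,P .
$$
The proof treats $\omega$ as the spectral parameter of a self-adjoint operator built from the continuity equation. Each locked state produces approximate eigenfunctions, whose accuracy is set by its Lyapunov exponent. Similar operators appear in the theory of internal wave attractors [15, 16], and vector fields with a complex spectral parameter appear in dispersionless inverse scattering [17].

Section 2 describes the models, and Section 3 develops the spectral theory. We prove the sum rule in Section 4 and bound the locking ranges in Section 5. Section 6 treats state-space models under weak forcing, and Section 7 discusses the implications. Supporting lemmas are proved in the appendices.

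## 2. Phase models and locked states

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $\langle\cdot\rangle$ be the average over $\mathbb T$, and put $\operatorname{Var}(Z)=\langle Z^2\rangle-\langle Z\rangle^2$. A *stationary ergodic input* has the form $u(t)=v(\sigma_ts)$. Here $\sigma_t$ is a measurable, measure-preserving, ergodic flow on a standard probability space $(S,\mu)$, and $v\in L^2(\mu)$ is real. As in [4], we call $P=\int v^2d\mu$ the energy. A periodic input of frequency $\Omega_f$ corresponds to $S=\mathbb T$ and $\sigma_ts=s+\Omega_ft$.

We consider the ensemble
$$
\dot\psi=\omega+Z(\psi)u(t),\qquad \omega\in\mathbb R,\quad Z\in C^1(\mathbb T). \tag{2.1}
$$
For use in Section 6, we work with the more general equation
$$
\dot\psi=\omega+a(\sigma_ts,\psi),\qquad b(s):=\|a(s,\cdot)\|_{C^1(\mathbb T)}\in L^2(\mu), \tag{2.2}
$$
where $a$ is real and measurable. We write $a'=\partial_\psi a$. After an invariant null set is discarded, (2.2) has a unique solution $\Psi_t(s,y)$ with initial phase $y$. It defines a flow $\Theta_t(s,y)=(\sigma_ts,\Psi_t(s,y))$ on $S\times\mathbb T$.

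Fix $\omega$. A *regime* is an ergodic $\Theta_t$-invariant probability measure $\nu$ with marginal $\mu$. Regimes exist because $\mathbb T$ is compact [18, §1.5]. The conditional measures $\nu_s$ on $\mathbb T$ are transported by the flow. By ergodicity, $\nu_s(\{y\})$ is $\nu$-almost everywhere equal to a constant $1/k(\nu)$, with $k(\nu)\in\{1,2,\dots,\infty\}$.

We call $\nu$ a *locked state* if $k(\nu)<\infty$. The state of the input then determines $k(\nu)$ possible phases, which we call the *points* of $\nu$. The Lyapunov exponent of a regime is
$$
\lambda(\nu)=\int a'\,d\nu .
$$
A locked state is stable if $\lambda<0$ and unstable if $\lambda>0$. For a periodic input, the locked states are the periodic orbits. An $N$:$M$ orbit has $k=N$, and $\lambda$ is its Floquet exponent.

Solutions with the same $s$ remain a bounded distance apart on $\mathbb R$. Hence the mean frequency
$$
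\rho(\omega)=\lim_{t\to\infty}\Psi_t/t=\int(\omega+a)\,d\nu
$$
is the same for all regimes. It is nondecreasing in $\omega$. The *locking range* at the target frequency $\Omega$ is the interval $R_\Omega=\{\omega:\rho(\omega)=\Omega\}$.

We say that $\omega$ is *entrained* if it has finitely many regimes, all of them locked and with $\lambda\ne0$. The following lemma, proved in Appendix A, justifies this term.

**Lemma 1: Balance of stable and unstable states.** For every finite set of locked states with $\lambda<0$, there is a finite set of locked states with $\lambda\ge0$ that has the same total number of points. The same holds with both signs reversed. If $\omega$ is entrained, there are $m(\omega)\ge1$ stable points and $m(\omega)$ unstable points. In that case, for almost every $s$, every solution that does not start at an unstable point converges to a stable locked state.

Thus $m(\omega)$ is the number of phase clusters. We measure the strength of entrainment by
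$$
A(\omega)=\frac12\sum_{\nu\text{ locked}}k(\nu)|\lambda(\nu)|,\qquad
B(\omega)=2\Big(\sum_\nu\frac{k(\nu)}{|\lambda(\nu)|}\Big)^{-1}, \tag{2.3}
$$
with $B(\omega)=0$ if $\omega$ is not entrained. When $m=1$, these are the arithmetic and harmonic means of the rates of attraction and repulsion. The Cauchy–Schwarz inequality gives
$$
A\ge m^2B\quad\text{at every entrained }\omega, \tag{2.4}
$$
so $B\le A$ everywhere.

Each integral estimate below is proved for a measurable majorant or minorant. It therefore holds for both the upper and the lower Lebesgue integral, and measurability in $\omega$ need not be discussed.

## 3. Fundamental theory of entrainment without averaging

Our aim is to compare $A$ and $B$ with spectral densities whose total mass is known.

### 3.1. The natural frequency as a spectral parameter

Let $(\cdot,\cdot)$ be the inner product of $L^2(S\times\mathbb T,\,d\mu\,d\theta/2\pi)$, conjugate linear in its first argument. Expand functions as $f=\sum_nf_n(s)e^{in\theta}$. Let $\Pi$ be the projection that removes $f_0$, let $\mathcal H$ be its range, and put $a^\circ=\Pi a$ and $\bar a=(1,a)$.

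By Stone's theorem, $h\circ\sigma_t=e^{itL}h$ for a self-adjoint operator $L$ on $L^2(\mu)$. Let $H_0$ be the self-adjoint operator on $\mathcal H$ that acts as $L/n$ on the $n$th Fourier coefficient. On the space $\mathcal D$ of bounded functions in its domain, define
$$
Hf=H_0f+\Pi(af).
$$
The space $\mathcal D$ is dense, since it contains the finite Fourier sums whose coefficients are finite-time averages of bounded functions. The operator $H$ is symmetric and commutes with complex conjugation. By von Neumann's theorem, such an operator has a self-adjoint extension [19, Theorem X.3]. We fix one and again call it $H$. When $b$ is bounded, we take $H_0+\Pi a$ on the domain of $H_0$.

For $\Omega\in\mathbb R$, define a self-adjoint operator on the functions $c+f\in\mathbb C\oplus\mathcal H$ by
$$
H_\Omega(c+f)=\big[c(\bar a-\Omega)+(a^\circ,f)\big]+\big[c\,a^\circ+Hf\big]. \tag{3.1}
$$

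For a self-adjoint operator $K$, a vector $F$, and $\eta>0$, put
$$
D_\eta(K,F)=\eta\|(K+i\eta)^{-1}F\|^2=-\operatorname{Im}\big(F,(K+i\eta)^{-1}F\big).
$$
We use three properties of this quantity. First, $D_\eta(K+\omega,F)$ is $\pi$ times the Poisson integral of the spectral measure of $F$ for $-K$. Hence
$$
\int_{\mathbb R}D_\eta(K+\omega,F)\,d\omega=\pi\|F\|^2. \tag{3.2}
$$
Second, for $p$ in the domain of $K$ we have $(F,p)=((K+i\eta)^{-1}F,(K-i\eta)p)$. Hence
$$
|(F,p)|^2\le D_\eta(K,F)\,\big(\eta\|p\|^2+\eta^{-1}\|Kp\|^2\big). \tag{3.3}
$$
Third, let $z=\omega+i\eta$ and $\tau(z)=z+\bar a-(a^\circ,(H+z)^{-1}a^\circ)$. This function plays the role of the complex rotation number. Block inversion of (3.1) gives $(1,(H_\Omega+z)^{-1}1)=1/(\tau-\Omega)$, so $D_\eta(H_\Omega+\omega,1)\le1/\operatorname{Im}\tau$. Since $\operatorname{Im}\tau=\eta+D_\eta(H+\omega,a^\circ)$, we obtain
$$
D_\eta(H+\omega,a^\circ)\,D_\eta(H_\Omega+\omega,1)\le1. \tag{3.4}
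$$

### 3.2. Approximate eigenfunctions

Fix $\omega$, write $\rho=\rho(\omega)$, and define the cost
$$
Q_\eta(p)=\eta\|p\|^2+\eta^{-1}\|(H_\rho+\omega)p\|^2 .
$$
We obtain functions of small cost by smoothing regimes over a width $\eta g$. To get sharp constants, $g$ must follow the local contraction of the flow. A dot denotes differentiation along $\Theta_t$. The next lemma is proved in Appendix A.

**Lemma 2: Adapted width.** Let $\nu_i$ be finitely many regimes, with exponents $\lambda_i$, and let $\delta>0$. There is a measurable function $g$ on $S\times\mathbb T$, bounded between positive constants and locally absolutely continuous along orbits, such that $e=a'g-\dot g$ satisfies $|e|\le1+b$ and
$$
\int\frac{\max(1,e^2)}{g}\,d\nu_i\le|\lambda_i|+\delta\quad\text{for each }i.
$$

**Lemma 3: Cost of a combination of regimes.** Let $\nu_i$ be finitely many distinct regimes, with $k_i=k(\nu_i)$ and $\lambda_i=\lambda(\nu_i)$. Let $c_i$ be real numbers with sum $c$, and let $\delta>0$. For small $\eta$ there are real functions $p_\eta\in c+\mathcal D$ such that
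$$
\lim_{\eta\to0}(a',p_\eta)=\sum_ic_i\lambda_i,\qquad
\limsup_{\eta\to0}Q_\eta(p_\eta)\le2\sum_i\frac{c_i^2|\lambda_i|}{k_i}+\delta. \tag{3.5}
$$
In addition, for each $\eta\le1$ there is $p\in1+\mathcal D$ with $Q_\eta(p)\le C_0(1+\|b\|^2)$, where $C_0$ is an absolute constant.

**Proof:** Take $g$ from Lemma 2 with a tolerance $\delta'$. Let $\kappa$ be an even, compactly supported $C^1$ probability density on $\mathbb R$. Given $(s,y)$, write $\theta=y+\eta g\xi$, where $g$ and $\dot g$ are evaluated at $(s,y)$. For small $\eta$, define functions of $\theta\in\mathbb T$ supported near $y$ by
$$
\begin{aligned}
p^{s,y}&=\frac{2\pi}{\eta g}\,\kappa(\xi),\\
j^{s,y}&=\big[\omega+a(s,y)+\eta\xi\dot g\big]\,p^{s,y},\\
r^{s,y}&=\big[a(s,\theta)-a(s,y)-\eta\xi\dot g\big]\,p^{s,y}.
\end{aligned}
$$
Let $p$, $j$, and $r$ be their integrals in $y$ against $\nu_s=\sum_ic_i\nu_{i,s}$. Then $p$ is bounded with $\theta$-average $c$, the functions $j$ and $r$ are in $L^2$, and $(\omega+a)p=j+r$. Because $\kappa$ is even, $(1,j)=c\rho$. The first limit in (3.5) follows by dominated convergence.

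Direct differentiation gives the continuity equation
$$
\frac{d}{dt}\,p^{\Theta_t(s,y)}=-\partial_\theta\,j^{\Theta_t(s,y)}.
$$
We take Fourier coefficients, integrate in time, and integrate against $\nu_s$. Since the conditional measures are transported by the flow,
$$
p_n\circ\sigma_t-p_n=-in\int_0^tj_n\circ\sigma_{t'}\,dt'\quad\text{in }L^2(\mu).
$$
Thus $p_n$ is in the domain of $L$, and $Lp_n=-nj_n$. It follows that $\Pi p\in\mathcal D$ and $H_0\Pi p=-\Pi j$. Substitution in (3.1) gives $(H_\rho+\omega)p=(1,r)+\Pi r$, which has norm at most $\|r\|$. Consequently
$$
Q_\eta(p)\le\iiint q_\eta(s,y,y')\,d\nu_s(y)\,d\nu_s(y')\,d\mu(s), \tag{3.6}
$$
where $q_\eta=\langle\eta\,p^{s,y}p^{s,y'}+\eta^{-1}r^{s,y}r^{s,y'}\rangle$.

On the diagonal,
$$
q_\eta(s,y,y)=\frac{2\pi}{g}\int\kappa(\xi)^2\Big[1+\Big(\frac{a(s,y+\eta g\xi)-a(s,y)}{\eta}-\xi\dot g\Big)^2\Big]d\xi .
$$
This is at most $C(1+b(s)^2)$, with $C$ independent of $\eta$. It tends to $2\pi g^{-1}\int\kappa^2(1+\xi^2e^2)\,d\xi$ as $\eta\to0$. Off the diagonal, $|q_\eta|$ obeys the same bound by Cauchy–Schwarz, and it vanishes for small $\eta$.

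Distinct regimes are mutually singular, so for almost every $s$ their conditional measures share no atoms. By dominated convergence, the right side of (3.6) tends to
$$
\sum_i\frac{c_i^2}{k_i}\int\frac{2\pi}{g}\int\kappa^2(1+\xi^2e^2)\,d\xi\,d\nu_i
\;\le\;2\pi\int(1+\xi^2)\kappa^2\,d\xi\;\sum_i\frac{c_i^2}{k_i}\big(|\lambda_i|+\delta'\big).
$$
Choose $\kappa$ to be a normalized smooth truncation of the Cauchy density $1/(\pi(1+\xi^2))$. Then $\int(1+\xi^2)\kappa^2d\xi$ is as close to $1/\pi$ as we wish. Taking $\delta'$ small proves (3.5).

For the last assertion, use one regime, $g\equiv1$, and a fixed $\kappa$ supported in $[-1,1]$. Then $|q_\eta|\le C_0(1+b^2)$ for all $\eta\le1$. $\square$

**Proposition 1: Spectral bounds for the entrainment rates.** For every $\omega\in\mathbb R$, the following hold.

1. (i) $\displaystyle\liminf_{\eta\to0}D_\eta(H+\omega,a')\ge A(\omega)$.
2. (ii) $\displaystyle\liminf_{\eta\to0}D_\eta(H_{\rho(\omega)}+\omega,1)\ge1/B(\omega)$, where $1/0=\infty$.
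3. (iii) $\displaystyle\limsup_{\eta\to0}D_\eta(H+\omega,a^\circ)\le B(\omega)$, and $D_\eta(H+\omega,a^\circ)\le C_0(1+\|b\|^2)$ for all $\eta\le1$.

**Proof:** (i) Suppose that $\sum c_i=0$. Then $p_\eta\in\mathcal H$ and $(H+\omega)p_\eta=\Pi(H_\rho+\omega)p_\eta$. By (3.3),
$$
2(a',p_\eta)\le D_\eta(H+\omega,a')+Q_\eta(p_\eta).
$$
Lemma 3 therefore gives
$$
\liminf_{\eta\to0}D_\eta(H+\omega,a')\ge\sum_i\Big(2c_i\lambda_i-\frac{2c_i^2|\lambda_i|}{k_i}\Big). \tag{3.7}
$$
Take any finite set of locked states with $\lambda_i\ne0$, and put $c_i=\frac12k_i\operatorname{sign}\lambda_i$. The corresponding terms of (3.7) equal $\frac12k_i|\lambda_i|$.

These weights need not sum to zero. Suppose that the set has more stable points than unstable points. By Lemma 1, there are further locked states with $\lambda\ge0$ that have at least as many points as the excess. We give them weights in $[0,k/2]$ so that the total weight is zero. Their terms in (3.7) are nonnegative. The opposite case is symmetric. Taking the supremum over finite sets proves (i).

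(ii) If $\sum c_i=1$, then (3.3) gives $1\le D_\eta(H_\rho+\omega,1)\,Q_\eta(p_\eta)$. It remains to check that
$$
\inf\Big\{2\sum_ic_i^2|\lambda_i|/k_i\;:\;\sum_ic_i=1\Big\}=B(\omega).
$$
If $\omega$ is entrained, the minimum is attained with $c_i$ proportional to $k_i/|\lambda_i|$. If some regime has $k=\infty$ or $\lambda=0$, that regime alone gives zero. If there are infinitely many regimes, equal weights on many of them give values tending to zero, because $|\lambda_i|\le\|b\|$.

(iii) Combine (3.4) with (ii) for the first claim. For the second, combine (3.4) with (3.3) and the last assertion of Lemma 3. $\square$

## 4. The sum rule for oscillator ensembles

We now integrate these pointwise bounds over the natural frequency.

**Theorem 1: Sum rule.** Equation (2.2) satisfies
$$
\pi\|a^\circ\|^2\le\int_{\mathbb R}B\,d\omega\le\int_{\mathbb R}A\,d\omega\le\pi\|a'\|^2 .
$$
In particular, for every $Z\in C^1(\mathbb T)$ and every stationary ergodic input of finite energy $P$, the ensemble (2.1) satisfies
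$$
\pi\operatorname{Var}(Z)\,P\le\int_{\mathbb R}B\,d\omega\le\int_{\mathbb R}A\,d\omega\le\pi\langle Z'^2\rangle\,P. \tag{4.1}
$$
For each $Z$, neither constant in (4.1) can be improved.

**Proof:** Put
$$
A^*(\omega)=\liminf_{\eta\to0}D_\eta(H+\omega,a'),\qquad
B_*(\omega)=\limsup_{\eta\to0}D_\eta(H+\omega,a^\circ).
$$
These functions are measurable, and $B_*\le B\le A\le A^*$ by Proposition 1 and (2.4). Fatou's lemma and (3.2) give $\int A^*\le\pi\|a'\|^2$.

By Proposition 1(iii), the Poisson integral of the spectral measure of $a^\circ$ is bounded. That measure is therefore absolutely continuous, and its density is $B_*/\pi$ almost everywhere. Hence $\int B_*=\pi\|a^\circ\|^2$. Setting $a=Zv$ gives (4.1).

To prove sharpness, write $Z=\sum Z_ne^{in\theta}$ and take $u=\varepsilon\cos\Omega_ft$, so that $P=\varepsilon^2/2$. For $n\ne0$, set $\omega=\Omega_f/n+\varepsilon\Delta$ and $\varphi=\psi-\Omega_ft/n$. Over the time $T_n=2\pi|n|/\Omega_f$, the slow phase changes by
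$$
\varepsilon T_n\big[\Delta+\operatorname{Re}(Z_ne^{in\varphi})\big]+o(\varepsilon).
$$
The error is measured in $C^1$ and is uniform for bounded $\Delta$.

Let $\Delta$ lie in a compact subinterval of $(-|Z_n|,|Z_n|)$. For small $\varepsilon$, the return map then has exactly $2|n|$ fixed points, each with $|\lambda|\sim\varepsilon|n|\sqrt{|Z_n|^2-\Delta^2}$. Thus
$$
B\sim\varepsilon\sqrt{|Z_n|^2-\Delta^2},\qquad A\sim n^2B.
$$
The integral of $\varepsilon\sqrt{|Z_n|^2-\Delta^2}$ with respect to $\omega$, over $|\Delta|<|Z_n|$, is $\pi|Z_n|^2P$.

Given $\delta>0$, finitely many of these subintervals therefore contribute at least $(\pi\langle Z'^2\rangle-\delta)P$ to $\int A$ when $\varepsilon$ is small. By the upper bound, all other frequencies contribute at most $\delta P$ to $\int A$, and hence at most $\delta P$ to $\int B$. It follows that $P^{-1}\int A\to\pi\langle Z'^2\rangle$ and $P^{-1}\int B\to\pi\operatorname{Var}(Z)$ as $\varepsilon\to0$. $\square$

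If $Z$ is a constant plus a first harmonic, the two constants agree, and (4.1) becomes the trace identity of the Dirac system. For example, $Z=\sin\theta$ with a constant input gives $A=B=\sqrt{P-\omega^2}$ for $|\omega|<\sqrt P$, and the integral is $\pi P/2$.

The rate that matters for fast entrainment is the guaranteed one. For entrained $\omega$, let $\ell(\omega)$ be the smallest value of $|\lambda|$ among the stable locked states. Put $\ell(\omega)=0$ otherwise.

**Corollary 1: Convergence rates and clusters.** Under the hypotheses of (4.1),
$$
\frac\pi2\operatorname{Var}(Z)\,P\le\int_{\mathbb R}\ell\,d\omega\le2\pi\langle Z'^2\rangle\,P. \tag{4.2}
$$
If almost every $\omega\in[\omega_1,\omega_2]$ is entrained with $m(\omega)\ge N$ and $\ell(\omega)\ge\ell_0$, then
$$
N\ell_0\,(\omega_2-\omega_1)\le2\pi\langle Z'^2\rangle\,P. \tag{4.3}
$$
If $Z$ is not constant and $P>0$, a set of frequencies of positive measure is entrained with $m(\omega)^2\le\langle Z'^2\rangle/\operatorname{Var}(Z)$.

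**Proof:** By (2.3), $B\le2\ell$ and $m\ell\le2A$ at entrained frequencies. This gives (4.2) and (4.3). Let $q=\langle Z'^2\rangle/\operatorname{Var}(Z)$. Since $\int A^*\le q\int B_*$ and $\int B_*>0$, the set where $B_*>0$ and $A^*\le qB_*$ has positive measure. On this set $\omega$ is entrained, and $m^2\le q$ by (2.4). $\square$

The integrated convergence rate is thus fixed by the energy, up to factors that depend only on the PRC. Within those factors, waveform design can only move this rate from one natural frequency to another.

## 5. Locking ranges for subharmonic entrainment

In [4], the locking range is maximized for one ratio at a time. Here we bound all locking ranges together. If the input is periodic and $\Omega=\frac MN\Omega_f$, with $N\ge1$ and $M\in\mathbb Z$ coprime, put $N_\Omega=N$. In all other cases put $N_\Omega=1$.

**Theorem 2: Locking ranges.** Let $Z\in C^1(\mathbb T)$, and let the input be stationary and ergodic with finite energy $P$. For every $\Omega$, almost every $\omega\in R_\Omega$ is entrained, and
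$$
\int_{R_\Omega}\frac{d\omega}{B(\omega)}\le\pi. \tag{5.1}
$$
The lengths of the locking ranges satisfy
$$
\sum_\Omega N_\Omega^2\,|R_\Omega|^2\le\pi^2\langle Z'^2\rangle\,P. \tag{5.2}
$$
If the input is periodic and $Z$ is not constant, then also
$$
\sum_\Omega\frac{|R_\Omega|}{N_\Omega}\ge\frac{\pi\operatorname{Var}(Z)}{\max|Z'|}\,\sqrt P. \tag{5.3}
$$
The factor $\pi^2$ in (5.2) is the smallest that works for all $Z$. For each nonconstant $Z$, the smallest valid factor is at least $8$.

**Proof:** Let $h(\omega)=\liminf_{\eta\to0}D_\eta(H_\Omega+\omega,1)$. Then $\int h\le\pi$ by (3.2) and Fatou's lemma, while $h\ge1/B$ on $R_\Omega$ by Proposition 1(ii). This proves (5.1). It also shows that $B>0$, so that $\omega$ is entrained, almost everywhere on $R_\Omega$.

At such frequencies $m\ge N_\Omega$, so $hA^*\ge N_\Omega^2$ by (2.4). The Cauchy–Schwarz inequality yields
$$
N_\Omega^2|R_\Omega|^2\le\int_{R_\Omega}h\,d\omega\int_{R_\Omega}A^*d\omega\le\pi\int_{R_\Omega}A^*d\omega. \tag{5.4}
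$$
The locking ranges are disjoint, so summation gives (5.2).

Every regime has $|\lambda|\le\max|Z'|\sqrt P$. By (2.3), $B\le\max|Z'|\sqrt P/N_\Omega$ on $R_\Omega$. For a periodic input, $B$ vanishes outside the countably many ranges with $\Omega/\Omega_f$ rational. The lower bound in (4.1) now gives (5.3).

For $u\equiv1$ we have $|R_0|=\max Z-\min Z$. As $Z$ approaches in $H^1$ the triangular wave with slopes $\pm1$ and height $\pi$, the ratio $|R_0|^2/\langle Z'^2\rangle$ tends to $\pi^2$. For a fixed $Z$, the weak sinusoid of Section 4 gives $|R_{\Omega_f/n}|\ge(2|Z_n|-o(1))\varepsilon$ for each $n\ne0$. The sum in (5.2) is then at least $(8-o(1))\langle Z'^2\rangle P$. $\square$

Inequality (5.2) is a minimum energy bound in which costs add. Suppose that one periodic input locks several ensembles, of widths $\Delta_j$, at distinct ratios $N_j$:$M_j$. Then
$$
P\ge\frac{1}{\pi^2\langle Z'^2\rangle}\sum_jN_j^2\Delta_j^2 ,
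$$
however strongly the resonances interact.

## 6. Entrainment of state-space models

A phase model only approximates a limit cycle oscillator, and the members of a real ensemble have different PRCs. The terms neglected in phase reduction are quadratic in the input, as are both sides of (4.1). A separate argument is therefore needed to remove these approximations.

Consider a $C^\infty$ family
$$
\dot x=f(x,u;\omega),\qquad x\in\mathbb R^d,\quad\omega\in J_0, \tag{6.1}
$$
where $J_0\subset(0,\infty)$ is an open interval. Assume that for $u=0$ there is an exponentially stable limit cycle of frequency $\omega$ that depends smoothly on $\omega$. Let $Z(\theta;\omega)=\sum_nZ_n(\omega)e^{in\theta}$ be its PRC, with the origin of phase chosen smoothly.

Fix $\chi\in C_c^\infty(J_0)$ with $0\le\chi\le1$. Fix also a compact interval $J_1\subset J_0$ whose interior contains the support of $\chi$. In this section, constants depend on these data but not on the input.

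**Lemma 4: Exact phase equation.** There are $\varepsilon_0>0$, $C$, and tubular neighborhoods of the cycles for $\omega\in J_1$ with the following property. If $|v|\le\varepsilon\le\varepsilon_0$, every solution in the tube converges exponentially to an invariant circle that depends on the state $\sigma_ts$ of the input. The motion on this circle is given exactly by (2.2), with
$$
a(s,\psi;\omega)=v(s)\big[Z(\psi;\omega)+E(s,\psi;\omega)\big],\qquad
\|E(s,\cdot\,;\cdot)\|_{C^4(\mathbb T\times J_1)}\le C\varepsilon. \tag{6.2}
$$

This is proved in Appendix B. Every invariant measure in the tube is carried by the invariant circle. We define $A$, $B$, and $R_\Omega$ for (6.1) through the exact equation (6.2), so that $\lambda$ is the Lyapunov exponent of the full system along that circle.

Because $a$ now depends on $\omega$, the identity (3.2) no longer applies. The following substitute is proved in Appendix C.

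**Lemma 5: Spectral averaging.** Let $K_0$ be self-adjoint. Let $V(\omega)$, $\omega\in\mathbb R$, be bounded self-adjoint operators that are $C^2$ in norm, with $\|\partial_\omega^jV\|\le\varepsilon\le\frac12$ for $j=0,1,2$. For a compactly supported $C^2$ vector function $F$, put
$$
I_\eta(V,F)=\int D_\eta\big(K_0+\omega+V(\omega),F(\omega)\big)\,d\omega,\qquad
|F|^2=\sum_{j=0}^2\int\|\partial_\omega^jF\|^2d\omega .
$$
There is an absolute constant $C$ such that, for all $\eta>0$,
$$
I_\eta(V,F)\le C|F|^2,\qquad|I_\eta(V,F)-I_\eta(0,F)|\le C\varepsilon\log(1/\varepsilon)\,|F|^2 .
$$

Let $W$ be the power spectrum of the input, that is, the spectral measure of $v$ for $L$. It is an even measure of total mass $P$. The energy that resonates with the $n$th harmonic of the PRC, within the window $\chi$, is
$$
P_n=\int\chi(\xi/n)^2\,|Z_n(\xi/n)|^2\,dW(\xi),\qquad n\ne0 .
$$

**Theorem 3: Sum rule for limit cycle oscillators.** Under the assumptions of this section, there are $\varepsilon_0>0$ and $C$ such that every stationary ergodic input with $|v|\le\varepsilon\le\varepsilon_0$ satisfies
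$$
\pi\sum_{n\ne0}P_n-\delta P\;\le\;\int\chi^2B\,d\omega\;\le\;\int\chi^2A\,d\omega\;\le\;\pi\sum_{n\ne0}n^2P_n+\delta P, \tag{6.3}
$$
where $\delta=C\varepsilon\log(1/\varepsilon)$. If $\chi=1$ on an interval $J$, then
$$
\sum_\Omega N_\Omega^2\,|R_\Omega\cap J|^2\le\pi^2\sum_{n\ne0}n^2P_n+\delta P. \tag{6.4}
$$

**Proof:** Extend $a$ to all $\omega\in\mathbb R$ by multiplying it by a fixed smooth cutoff that is supported in $J_1$ and equals one on the support of $\chi$. For each $\omega$, Proposition 1 applies to the function $a(\cdot,\cdot\,;\omega)$. The operator is $H=H_0+V(\omega)$, with $V(\omega)=\Pi a(\cdot,\cdot\,;\omega)$. By (6.2), $V$ satisfies the hypotheses of Lemma 5 with $C\varepsilon$ in place of $\varepsilon$. We enlarge the constant in $\delta$ as needed.

Take $F=\chi a'$ and $F_0=\chi v\,\partial_\theta Z$. Then $|F_0|\le C\sqrt P$ and $|F-F_0|\le C\varepsilon\sqrt P$. Since $I_\eta(0,\cdot)^{1/2}$ is a seminorm, Lemma 5 gives $|I_\eta(V,F)-I_\eta(0,F_0)|\le\delta P$. Because $H_0$ acts as $L/n$ on the $n$th mode and $W$ is even,
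$$
I_\eta(0,F_0)=\sum_{n\ne0}n^2\iint\frac{\eta\,\chi(\omega)^2|Z_n(\omega)|^2}{(\omega+\xi/n)^2+\eta^2}\,d\omega\,dW(\xi)\;\longrightarrow\;\pi\sum_{n\ne0}n^2P_n
$$
as $\eta\to0$. Proposition 1(i) and Fatou's lemma give the upper bound in (6.3).

The same calculation with $F=\chi a^\circ$ gives $\liminf_{\eta\to0}I_\eta(V,F)\ge\pi\sum P_n-\delta P$. By Proposition 1(iii), the integrand of $I_\eta(V,F)$ is at most $C\chi^2$, and its upper limit is at most $\chi^2B$. The reverse Fatou lemma gives the lower bound in (6.3).

Finally, $H_\Omega$ is the sum of $K_0=(-\Omega)\oplus H_0$ and the compression to $\mathbb C\oplus\mathcal H$ of multiplication by $a$. Apply Lemma 5 with $F=\chi\cdot1$. Here
$$
I_\eta(0,F)=\int\frac{\eta\,\chi(\omega)^2}{(\omega-\Omega)^2+\eta^2}\,d\omega\le\pi .
$$
The function $h$ from the proof of Theorem 2 therefore satisfies $\int_Jh\le\pi+\delta$, uniformly in $\Omega$. Repeat (5.4) on $R_\Omega\cap J$ and sum over $\Omega$. Since $\sum n^2P_n\le CP$, this gives (6.4). $\square$

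The bounds in (6.3) can be computed from the PRC and the power spectrum alone. Their accuracy does not deteriorate for long forcing periods, overlapping resonances, or continuous spectra.

## 7. Discussion

The fast entrainment waveforms of [3, 4] achieve a rate of order $\sqrt P$ for one oscillator. By (4.2), no stationary ergodic input can deliver such a rate on a set of frequencies of measure larger than $O(\sqrt P)$. Over a fixed band the mean rate is $O(P)$, which is the order that weak common noise already attains [8, 9]. Since $\ell\le2A$, Theorem 3 gives the same conclusion for weakly forced state-space models.

The lower bounds show that entrainment cannot be avoided. The interaction function of a given ratio may vanish [4, Appendix A]. Nevertheless, for a nonconstant PRC, Corollary 1 shows that every nonzero periodic input has a locking range of positive length with $N^2\le\langle Z'^2\rangle/\operatorname{Var}(Z)$.

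The results have three limitations. First, the lower bounds in Theorems 1 and 2 count all real $\omega$, including negative values. Theorem 3 restricts the sum rule to a physical band, but only for weak inputs, and its lower bound is informative only when enough of the energy resonates with that band. Second, the input must be open loop and of finite energy, which excludes feedback, ideal impulses, and white noise. Third, the theorems bound what any such input can achieve, but they do not identify the exact optimal waveform for a prescribed ensemble at finite amplitude.

## Conclusions

We have proved a sharp two-sided relation between the energy of a stationary ergodic input and the total entrainment that it produces in an ensemble of phase oscillators with a common $C^1$ PRC. The relation holds at every forcing strength. It places the objectives of minimum energy, fast convergence, and wide locking range, at all subharmonic ratios, under one constraint. For weak inputs, a localized form of the same constraint governs the full dynamics near smooth families of exponentially stable limit cycles.

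## Appendix A. Locked states and adapted widths

For fixed $(s,y)$, write $\alpha(t)=\int_0^ta'(\Theta_{t'}(s,y))\,dt'$.

**Proof of Lemma 1:** Lift the phases to $\mathbb R$. The *basin* of $(s,y)$ is the set of $y'$ for which $\Psi_t(s,y')-\Psi_t(s,y)\to0$ as $t\to\infty$. It is an interval of length at most $2\pi$. Two basins over the same $s$ are equal or disjoint.

We first recall the standard fact that if $\lambda(\nu)<0$, then $\nu$-almost every point is interior to its basin. Let $o_\delta(s)$ be the modulus of continuity of $a'(s,\cdot)$ at scale $\delta$. By dominated convergence, $\int o_\delta\,d\mu<|\lambda|$ for small $\delta$. While the separation $\Delta(t)$ of two solutions is at most $\delta$,
$$
\log\frac{|\Delta(t)|}{|\Delta(0)|}\le\alpha(t)+\int_0^to_\delta(\sigma_{t'}s)\,dt' .
$$
By the ergodic theorem, the right side tends to $-\infty$, and so it is bounded above. Sufficiently small separations therefore stay below $\delta$ and tend to zero.

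Now take finitely many stable locked states. The least distance between their distinct lifted points is a positive measurable function of $s$. By Poincaré recurrence, it almost surely does not tend to zero along the orbit of $s$. Distinct points therefore have disjoint basins. These basins have nonempty interiors, so their right endpoints are distinct.

The map that sends a point to the right endpoint of its basin is measurable and commutes with $\Theta_t$. It carries the given states to distinct locked states with the same numbers of points. None of these has $\lambda<0$. Otherwise an endpoint would be interior to its own basin, which would meet, and hence equal, the basin that it bounds. This proves the first assertion, and time reversal proves the second.

If $\omega$ is entrained, the two assertions show that the numbers of stable and unstable points agree. The right endpoints of the $m$ stable basins are then exactly the unstable points. By symmetry, so are the left endpoints. Since the basins are disjoint, their interiors are the $m$ arcs between the unstable points. $\square$

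**Proof of Lemma 2:** For $G>0$, define
$$
g_G(s,y)=\inf_{t\in\mathbb R}\Big[Ge^{-\alpha(t)}+\Big|\int_0^te^{-\alpha}\Big|\Big]\in[0,G].
$$
This is measurable, because the infimum may be taken over rational $t$. Along an orbit,
$$
e^{-\alpha(t)}g_G(\Theta_t(s,y))=\inf_{t'\in\mathbb R}\Big[Ge^{-\alpha(t')}+\Big|\int_t^{t'}e^{-\alpha}\Big|\Big].
$$
The right side is $1$-Lipschitz in the variable $\int_0^te^{-\alpha}$. Hence $g_G$ is locally absolutely continuous along orbits, and $|\dot g_G-a'g_G|\le1$. We use a measurable version of $\dot g_G$ that satisfies this bound everywhere.

As $G\to\infty$, the term $Ge^{-\alpha(t)}$ tends to infinity uniformly on bounded time intervals. Thus $g_G$ increases to a limit $g_\infty\ge\min(g_-,g_+)$, where
$$
g_-=\int_{-\infty}^0e^{-\alpha},\qquad g_+=\int_0^\infty e^{-\alpha}.
$$
The sets $\{g_\pm<\infty\}$ are invariant, and on them
$$
\frac{d}{dt}\log g_\pm=a'\mp\frac1{g_\pm}.
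$$
Let $\nu$ be a regime for which $g_\pm<\infty$ almost everywhere. By stationarity, $t^{-1}\log(g_\pm\circ\Theta_t)\to0$ in probability. The ergodic theorem, applied to $a'$ and to the nonnegative function $1/g_\pm$, then gives $\int g_\pm^{-1}d\nu=\pm\lambda(\nu)$. This integral is positive, so at most one of $g_-$ and $g_+$ is finite for a given regime. In every case,
$$
\int g_\infty^{-1}\,d\nu\le|\lambda(\nu)| .
$$

Set $g=g_G+\beta$ with $0<\beta\le1$. Then $|e|\le1+\beta b$, and
$$
\frac{\max(1,e^2)}{g}\le\frac{(1+\beta b)^2}{g}\le\frac{1+\sqrt\beta}{g_G+\beta}+(\beta+\sqrt\beta)\,b^2 .
$$
As $G\to\infty$, the $\nu_i$-integral of the right side has a limit of at most $(1+\sqrt\beta)|\lambda_i|+(\beta+\sqrt\beta)\|b\|^2$. Choose $\beta$ small and then $G$ large. $\square$

## Appendix B. Exact phase reduction

Lemma 4 is an integral manifold theorem of classical type [20]. We give the argument in order to show that the constants depend on no property of the input.

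**Proof of Lemma 4:** Near the cycles, the asymptotic phase $\psi$ of the unforced system is a smooth function of $(x,\omega)$; see [21] for isochrons. Indeed, if $\psi_0$ is any smooth extension of the phase on the cycles, then
$$
\psi=\psi_0+\int_0^\infty(\dot\psi_0-\omega)\,dt
$$
along unforced solutions, and the integrand decays exponentially together with all its derivatives in $(x,\omega)$.

A closed curve in $\mathbb R^d$ has a trivial normal bundle. We may therefore complete $\psi$ to coordinates $(\psi,w)\in\mathbb T\times\mathbb R^{d-1}$, smooth in $\omega\in J_1$, with $w=0$ on the cycle. The transverse linearization has a periodic quadratic Lyapunov function, which we make equal to $|w|^2$ by a linear change of $w$ that depends on $(\psi,\omega)$. With $q=(\psi,\omega)$, the system becomes
$$
\dot\psi=\omega+u\,Y(q,w,u),\qquad\dot w=h(q,w,u).
$$
Here $Y(q,0,0)=Z(\psi;\omega)$ and $h(q,0,0)=0$. For some $\gamma>0$ we have $\zeta\cdot(\partial_wh)\zeta\le-2\gamma|\zeta|^2$ for all $\zeta$, provided that $|w|\le w_0$ and $|u|\le\varepsilon_0$. In particular $\frac{d}{dt}|w|\le-2\gamma|w|+C\varepsilon$, so the tube $|w|\le w_0$ is forward invariant for small $\varepsilon$.

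Evolve the surface $w=0$ from a time $t_0$. Its image remains a graph $w=\Phi(t,q)$ as long as $\|\Phi(t,\cdot)\|_{C^5}\le1$. It satisfies $|\Phi|\le C\varepsilon$ and
$$
\partial_t\Phi+(\omega+uY)\,\partial_\psi\Phi=h .
$$
Put $\Phi_{ij}=\partial_\psi^i\partial_\omega^j\Phi$ for $1\le i+j\le5$. Differentiation gives, along solutions,
$$
\frac{d}{dt}\Phi_{ij}=(\partial_wh)\,\Phi_{ij}-j\,\Phi_{i+1,j-1}+O\big(\varepsilon+\|\Phi\|_{C^{i+j-1}}\big).
$$
We have used that all $q$-derivatives of $h$ vanish at $(w,u)=(0,0)$. Induction on $i+j$, and then on $j$, gives $\|\Phi(t,\cdot)\|_{C^5}\le C\varepsilon$. For small $\varepsilon_0$, the graph therefore persists for all $t\ge t_0$.

For any solution in the tube, the deviation $\Delta=w-\Phi(t,q)$ satisfies
$$
\dot\Delta=h(q,w,u)-h(q,\Phi,u)-u\big[Y(q,w,u)-Y(q,\Phi,u)\big]\partial_\psi\Phi .
$$
Hence $\frac{d}{dt}|\Delta|\le-\gamma|\Delta|$. As $t_0\to-\infty$, the graphs converge uniformly, and they converge in $C^4$ because of the $C^5$ bound. The limit is invariant and attracts the tube exponentially. It depends measurably on the past of the input, so it has the form $\Phi_\infty(\sigma_ts,q)$. Setting $a=v\,Y(q,\Phi_\infty,v)$ gives (6.2). $\square$

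## Appendix C. Spectral averaging

We use the differential inequality method of Mourre [22], which was applied to spectral averaging in [23]. In this appendix, primes denote derivatives in $\omega$.

**Proof of Lemma 5:** Normalize $|F|=1$. For $0\le y\le1$, define
$$
G=\big(K_0+\omega+V+iy(1+V')+i\eta\big)^{-1},\qquad F_\pm=F\pm iyF',
$$
$$
X(y)=\int(F_-,GF_+)\,d\omega .
$$
Then $I_\eta(V,F)=-\operatorname{Im}X(0)$. Since $1+V'\ge\frac12$, we have $\|G\|\le2/y$ and
$$
\frac y2\max\big(\|GF\|^2,\|G^*F\|^2\big)\le-\operatorname{Im}(F,GF). \tag{C.1}
$$
Apply $\partial_y-i\partial_\omega$ to the integrand of $X$. The $\omega$-derivative integrates to zero, and we obtain
$$
\frac{dX}{dy}=y\int\big[(F'',GF_+)+(F_-,GF'')\big]d\omega\;-\;y\int(G^*F_-,V''GF_+)\,d\omega. \tag{C.2}
$$
The first term is bounded by a constant. To estimate the second, note that
$$
\|GF_+\|\le\|GF\|+2\|F'\|,\qquad\|G^*F_-\|\le\|G^*F\|+2\|F'\|,
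$$
and that $|X-\int(F,GF)\,d\omega|\le C$. By (C.1), the second term of (C.2) is at most $C\varepsilon(1+|X|)$ in modulus. Since $|X(1)|\le C$, Gronwall's inequality gives $|X|\le C$ on $[0,1]$. This proves the first assertion, and it shows that the second term of (C.2) is $O(\varepsilon)$.

Let $G_0$ and $X_0$ be the corresponding objects for $V=0$. The resolvent identity gives $\|G-G_0\|\le C\min(1/y,\varepsilon/y^2)$. Therefore $|X(1)-X_0(1)|\le C\varepsilon$, and (C.2) yields
$$
\Big|\frac{d}{dy}(X-X_0)\Big|\le C\min(1,\varepsilon/y)+C\varepsilon .
$$
Integration over $[0,1]$ proves the second assertion. $\square$
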